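# Limits of finite mean-field theories of spiking neuron ensembles: uncoupled FitzHugh–Nagumo neurons with weak noises and arbitrary bounded inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many deterministic variables are needed to predict the mean voltage of an ensemble of uncoupled FitzHugh–Nagumo (FN) neurons. The neurons receive independent white noises of strength $\beta\to0$ and a common input. The prediction must hold for every input below a fixed, sufficiently large amplitude. The neuron is assumed to have a unique equilibrium for each constant current, and an unstable one for some currents. We prove that there is a sharp breakdown time $T_\beta=\Lambda^{-1}\ln(1/\beta)$. For every $\eta>0$, Hasegawa's dynamical mean-field (DMF) theory is accurate up to $(1-\eta)T_\beta$. By the time $(1+\eta)T_\beta$, every closed theory with a fixed number of continuous variables has failed. It gives the same prediction for two inputs whose true responses differ by a fixed amount, which is a full spike height for the standard parameters. For inputs of duration $\beta^{-s}$ with $0<s\le1$, the least number of variables is $\beta^{-s+o(1)}$, so that nothing is essentially better than recording the input. For $s>1$ it lies between $\beta^{-1+o(1)}$ and $\beta^{-2-o(1)}$.

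## I. INTRODUCTION

A population of similar neurons responds to a common input in a reproducible way even when each neuron is noisy. Its response is described exactly by a density of neuronal states obeying a Fokker–Planck equation [2,3]. Since this equation is costly to solve, much work has gone into replacing it by a few differential equations (DEs). Spectral truncations [4,5] are one example. The exact reduction for quadratic integrate-and-fire neurons with Lorentzian heterogeneity [6] is another, although it does not cover Gaussian noise.

For FN neurons, Rodriguez and Tuckwell [7] and Tanabe and Pakdaman [8] derived DEs for means and covariances. Hasegawa [1] reduced an ensemble of any size $N$ to eight such DEs. Five describe means and local fluctuations, and three describe global fluctuations. His DMF theory rests on weak noise and a Gaussian distribution of states, and it was tested on the response to a single spike. It is natural to ask whether weak noise makes these DEs valid for general inputs, and, if not, how many more would do.

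Earlier work gives only partial answers. Shortcomings of particular closures have been documented [9,10]. Some closures of elliptic diffusions are known to converge as the number of moments grows [11]. In filtering theory, Lie algebras have been used to exclude an *exact* finite description of the cubic sensor [12]. We know of no lower bound that applies to all *approximate* descriptions of a population of spiking neurons.

The present study gives such a bound, together with upper bounds. We treat uncoupled ensembles, which every theory intended for all coupling strengths has to cover. We show that DMF theory holds for all bounded inputs up to a time proportional to $\ln(1/\beta)$. No fixed number of additional equations increases the constant of proportionality. Beyond this time the required number diverges as the noise becomes *weaker*, and we determine its exponent for durations $\beta^{-s}$ with $s\le1$.

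Several ingredients come from other fields. The logarithmic time is an analogue of the Ehrenfest time of Gaussian wave packets [13]. Bounding continuous encodings by an antipodal theorem follows DeVore, Howard and Micchelli [14], and we use the topological Radon theorem [15] for this. Steering many states by one input is the subject of ensemble control [16], and our semigroup argument is modeled on that for nilpotent groups [17]. Storing symbols in the digits of a planar system is due to Moore [18] (see also Ref. [19]), and the limitation of such memory by noise is discussed in Ref. [20]. The upper bounds use iterated integrals [21] and local moment matching [22].

Section II states the results and proves the validity of DMF theory. Section III shows how a common input can program an ensemble. The bounds on the number of equations are proved in Sec. IV and discussed in Sec. V. Three lemmas are proved in the appendices.

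## II. NEURON ENSEMBLES

### A. Model and closed theories

Each of $N$ neurons obeys

$$\dot x=F(x)-c\,y+I(t)+\beta\dot B,\qquad \dot y=b\,x-d\,y,\qquad x(0)=y(0)=0, \tag{1}$$

with its own standard Brownian motion $B$. Here $F(x)=kx(x-a)(1-x)$, with $k,b,c,d>0$ and $0<a<1$. This is the model of Ref. [1] with zero coupling. We write $z=(x,y)$ and $e_1=(1,0)$, and denote the drift by $f(z)+Ie_1$.

The slope $F'$ takes its maximum $m=k(1-a+a^2)/3$ at $x_c=(1+a)/3$. We assume

$$d<m<bc/d, \tag{2}$$

and put $r_*=\sqrt{(m-d)/k}$. The values $k=0.5$, $a=0.1$, $b=0.015$, $c=1$, $d=0.003$ of Ref. [1] satisfy Eq. (2). They give $x_c+r_*\simeq0.91$ and $x_c-r_*\simeq-0.18$, while the firing threshold is $0.5$.

A *stimulus* is a deterministic measurable function with $|I|\le A$. Let $\mu=(\mu_1,\mu_2)$ and $\gamma$ be the mean and covariance matrix of $z(t)$. DMF theory approximates them by the solution of

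$$\dot\mu=f(\mu)+[I+\tfrac12F''(\mu_1)\gamma_{11}]e_1, \tag{3}$$

$$\dot\gamma=H\gamma+\gamma H^{T}+\beta^2e_1e_1^{T},\qquad H=Df(\mu)+\tfrac12F'''\gamma_{11}e_1e_1^{T}, \tag{4}$$

with zero initial values. The covariance of the global variables is $\gamma/N$, both exactly and in DMF theory.

**Definition.** A *closed theory with $D$ variables* on $[0,T]$ assigns to every stimulus a path $\mathbf q^I(t)\in\mathbb R^D$ and a prediction $\hat\mu^I(t)$, with the following properties.

1. For each $t$, $\mathbf q^I(t)$ depends only on $I|_{[0,t]}$, continuously in the supremum norm.
2. If $\mathbf q^I(t_0)=\mathbf q^{I'}(t_0)$ and $I=I'$ on $(t_0,t]$, then $\mathbf q^I(t)=\mathbf q^{I'}(t)$.
3. The prediction $\hat\mu^I(t)$ is a function of $t$ and $\mathbf q^I(t)$.

The *error* of the theory is $\sup_I\sup_{t\le T}|\hat\mu^I(t)-\mu_1^I(t)|$. We denote by $N_{eq}(\beta,T,\varepsilon)$ the least $D$ for which the error can be made at most $\varepsilon$.

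Every locally Lipschitz system of DEs driven by $I$ qualifies, if its solutions exist on $[0,T]$. The variables need not be moments, and the equations may depend on $\beta$ and $T$ in any way.

### B. Main results

We use the norm $|z|^2=x^2+(c/b)y^2$ and put $\langle z\rangle=(1+|z|^2)^{1/2}$. In the corresponding inner product,

$$(z-z')\cdot[f(z)-f(z')]\le m|z-z'|^2,\qquad z\cdot[f(z)+Ie_1]\le C-d\,|z|^2. \tag{5}$$

Hence all moments of $z(t)$ are bounded uniformly in $t$, $I$ and $\beta\le1$. Constants $C$ never depend on $\beta$.

Let $\bar z(t)$ solve Eq. (1) with $\beta=0$, and let $J(t,t')$ be the propagator of the linearization along $\bar z$. The quantity $\Gamma(t)=\sup_{I,\,t'\ge0}\|J(t'+t,t')\|$ is submultiplicative. We may therefore define

$$\Lambda=\lim_{t\to\infty}\frac{\ln\Gamma(t)}t=\inf_{t>0}\frac{\ln\Gamma(t)}t,\qquad T_\beta=\frac{\ln(1/\beta)}{\Lambda}. \tag{6}$$

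Equation (5) gives $\Lambda\le m$. If $A$ is large enough to bring the neuron to $x_c$ and hold it there, then $\Lambda\ge(m-d)/2$.

In both theorems we assume Eq. (2), $0<\varepsilon<r_*$ and $A\ge A_0$, where $A_0$ depends only on the parameters of the neuron.

**Theorem 1 (breakdown time).**

(a) For every $\lambda>\Lambda$ there are $c_0,C>0$ such that, for all stimuli,

$$|\mu-\mu^{\rm DMF}|+|\gamma-\gamma^{\rm DMF}|\le C(\beta e^{\lambda t})^4\quad\text{whenever }\beta e^{\lambda t}\le c_0 . \tag{7}$$

In particular, $N_{eq}(\beta,(1-\eta)T_\beta,\varepsilon)\le5$ for every $\eta\in(0,1)$ and all small $\beta$.

(b) For every $\eta>0$, $N_{eq}(\beta,(1+\eta)T_\beta,\varepsilon)\to\infty$ as $\beta\to0$.

**Theorem 2 (number of equations).** For every $s>0$, as $\beta\to0$,

$$\beta^{-\min(s,1)+o(1)}\le N_{eq}(\beta,\beta^{-s},\varepsilon)\le\beta^{-\min(s,2)-o(1)}. \tag{8}$$

Both lower bounds come from two stimuli that lead to the same state of the theory. One leaves almost all neurons near the voltage $x_c+r$, and the other leaves almost all near $x_c-r$. Here $r<r_*$ is arbitrary. For the parameters of Ref. [1], the theory thus cannot tell an ensemble in which almost every neuron is firing from one in which almost none is.

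### C. Validity of DMF theory

**Lemma 1.** Suppose that $\|J(t,t')\|\le C_0e^{\lambda(t-t')}$ along $\bar z$, with $\lambda>0$. Put $\ell=\beta e^{\lambda t}$ and $\xi(t)=\beta\int_0^tJ(t,t')e_1\,dB(t')$. For $\ell\le1$ and every $p<\infty$,

$$\|\xi\|_{L^p}\le C\ell,\qquad\|z-\bar z-\xi\|_{L^p}\le C\ell^2. \tag{9}$$

The constants depend on the stimulus only through $A$, $C_0$ and $\lambda$.

*Proof.* Integration by parts on unit intervals gives $|\xi(t)|\le\Xi\,\ell(t)$ for all $t$, where
$$\Xi=C\sum_{j\ge0}e^{-\lambda j}\,\mathrm{osc}_{[j,j+1]}B$$
has all moments. While $|z-\bar z|\le1$, we have
$$z-\bar z-\xi=\int_0^tJ(t,t')\,O(|z-\bar z|^2)\,dt'.$$
If $|z-\bar z|\le2\Xi\ell$ up to time $t$, this integral is at most $C\Xi^2\ell(t)^2$. By continuity, both bounds hold as long as $\Xi\ell$ is below a small constant. The complementary event has probability $O(\ell^j)$ for every $j$, and on it we use the moment bounds. ∎

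*Proof of Theorem 1(a).* Lemma 1 applies uniformly to all stimuli. It gives $\mu-\bar z=O(\ell^2)$ and $\gamma=O(\ell^2)$. The fourth central moments are $O(\ell^4)$. So are the third, because $\xi$ is a centered Gaussian vector. Since $F$ is cubic, the exact moments satisfy Eqs. (3) and (4) up to $O(\ell^4)$.

As long as their differences $\Delta\mu$ and $\Delta\gamma$ from the DMF solution are at most $\ell^2$, we get

$$\begin{aligned}\frac{d}{dt}\Delta\gamma&=Df(\bar z)\Delta\gamma+\Delta\gamma\,Df(\bar z)^T+O(\ell^4),\\ \frac{d}{dt}\Delta\mu&=Df(\bar z)\Delta\mu+O(|\Delta\gamma|+\ell^4).\end{aligned} \tag{10}$$

The propagators grow at rate at most $2\lambda$, whereas $\ell^4$ grows at rate $4\lambda$. Hence $\Delta\gamma$, and then $\Delta\mu$, is $O(\ell^4)$. This is smaller than $\ell^2$ when $\ell\le c_0$, which closes the argument. For the last assertion take $\lambda<\Lambda/(1-\eta)$. ∎

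## III. CONTROL OF AN ENSEMBLE BY A COMMON INPUT

### A. Gates

Without noise, any smooth path $y(t)$ is realized by taking $x=(\dot y+d\,y)/b$ and $I=\dot x-F(x)+c\,y$. Fix a ball $\mathcal B_0$ that absorbs all orbits with $I=0$, and whose interior contains the points $(x,bx/d)$ with $0\le x\le1$. Choose $A_1$ so that inputs of amplitude $A_1$ can hold the neuron at these points, and can join any two points of $\mathcal B_0$ in unit time. We require $A_0\ge A_1+1$.

Let $x_0\in(0,x_c)$ solve $F'(x_0)=d$, and put $z_0=(x_0,bx_0/d)$. The matrix $Df(z_0)$ has trace zero and determinant $bc-d^2>0$. It therefore generates the rotations of a suitable inner product.

The *$n$-jet* of a map is its Taylor polynomial of degree $n$ at $z_0$, including the constant term. The following lemma is proved in Appendix A.

**Lemma 2.** For every $n\ge1$ there is $T_n$ with the following property. Every $n$-jet sufficiently close to that of the identity is the jet of the noise-free flow map of an input with amplitude at most $A_1$ and duration in $[1,T_n]$.

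We magnify a neighborhood of $z_0$ by setting
$$\zeta=(X,Y)=(z-z_0)/\delta .$$
Let $\Omega$ be the event that $B$ oscillates by at most $\ln(1/\beta)$ on each unit interval before time $\beta^{-2}$. Its complement has probability smaller than any power of $\beta$. All stimuli constructed below end before that time.

**Lemma 3.** Fix $n$ and a bounded family of polynomial vector fields of degree at most $n_0$, where $n_0\ge1$. For small $\delta$ and each $V$ in the family there is an input, called the *gate* $V$, with amplitude at most $A_1$ and duration in $[1,C\delta^{-n_0}]$. On $\Omega$, its random flow map in the coordinate $\zeta$ differs from the time-one map of $V$, in value and first derivative, by at most

$$C\delta^{-n_0}\,[\,\delta^n+\delta^{-1}\beta\ln(1/\beta)\,], \tag{11}$$

provided this number is small. The estimate holds at all points whose $V$-orbit stays in $|X|,|Y|\le40$ for unit time.

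*Proof.* Put $M=\lceil\delta^{-n_0}\rceil$. In the coordinate $z-z_0$, the field $V/M$ has coefficients $O(\delta)$. Lemma 2 gives an input whose flow map has the same $n$-jet as the time-one map of $V/M$. Both maps have bounded derivatives of order $n+1$ near $z_0$. In the coordinate $\zeta$ they therefore differ by $O(\delta^n)$ in $C^1$ on bounded sets. By Gronwall's inequality, the noise adds $O(\delta^{-1}\beta\ln(1/\beta))$ on $\Omega$.

Repeat this input $M$ times. Each ideal step is the identity plus $O(1/M)$ in $C^2$, so the errors add up with a bounded factor. ∎

From now on $\epsilon$ denotes an upper bound for Eq. (11), and $K=\lceil15\ln(1/\epsilon)\rceil$. All statements about gates are made on $\Omega$.

### B. Instructions

We use $Y$ as a memory and $X$ as a work register. Let $h\le1$ be a margin with $K^2\epsilon\ll h$.

**Conditional reset.** Take a target $|Y'|\le3$ and at most three *tests*. A test is an affine function $\varphi_i(Y)$ bounded by $9$ on $|Y|\le4$. Starting from $|X|,|Y|\le7/2$, perform the following steps.

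1. Apply $K$ gates $(1-X)\partial_X$.
2. For each test, apply $X\mapsto10(X-1)+\varphi_i(Y)$, which takes three affine gates. Follow it by $2K$ gates $(X-X^3)\partial_X$.
3. Apply $K$ gates $\frac12(1+X)(Y'-Y)\partial_Y$.
4. Apply $K$ gates $-X\partial_X$.

Suppose that all $|\varphi_i(Y)|\ge h/2$. Step 1 gives $X=1+O(\epsilon)$. The bistable gates of step 2 replace $X$ by $\operatorname{sgn}X+O(\epsilon)$. Once this sign is negative, it remains negative in later tests. After step 2, therefore, $X$ is near $1$ if all tests are positive, and near $-1$ otherwise.

A coordinate that a gate should leave fixed drifts by at most $\epsilon$. At the end, $X=O(\epsilon)$. The memory is within $O(K^2\epsilon)$ of $Y'$ if all tests are positive, and within $O(K^2\epsilon)$ of its initial value otherwise.

**Move.** Suppose that $Y$ is within $h$ of one of a set of *sites* in $[-3,3]$, which are at least $16h$ apart. The tests $Y-Y_i+2h$ and $Y_i+2h-Y$ single out the site $Y_i$. The corresponding reset is called the *move* $Y_i\to Y'$.

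**Kick.** Add a constant $\alpha\in[-1,1]$ to the input during the first $\delta h'$ time units of a gate, where $h'\le1$. Over this short time the flow has derivative $1+O(\delta h')$. The effect is thus the same as that of the displacement

$$\zeta\mapsto\zeta+(\alpha h',0)+O(\delta h'^2) \tag{12}$$

made before the gate. A kick at the first bistable gate of a test adds $\alpha h'$ to the value of that test, up to this error. The input depends continuously on $\alpha$, and its duration does not depend on $\alpha$.

### C. Readout

**Lemma 4.** Fix $0<r<r_*$ and $g>0$. Let $Y_\pm\in[-3,3]$ be at least $g$ apart. For small $\delta$ there is an input of duration $O(\ln(1/\delta))$ that takes the noise-free neurons at $\zeta=(0,Y_\pm)$ to the voltages $x_c\pm r$, in some order. Its amplitude is bounded in terms of the parameters of the neuron. On $\Omega$, a small initial deviation $\epsilon'$ changes the final voltage by at most $C\delta^{-C_1}[\epsilon'+\beta\ln(1/\beta)]$, provided this is small. The exponent $C_1$ depends only on the neuron.

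*Proof.* Choose the input so that the average of the two voltages moves linearly to $x_c$ in unit time, and then stays there. This input is bounded as long as the voltages differ by at most $2r_*$. After the first time unit, the half-difference $(u,v)$ of the two states has size of order $\delta$ and obeys

$$\dot u=mu-ku^3-c\,v,\qquad\dot v=b\,u-d\,v. \tag{13}$$

By Eq. (2) the origin is a source. The orbit thus leaves a fixed neighborhood of it in time $O(\ln(1/\delta))$. The function
$$\mathcal E=\tfrac12(d\,u-c\,v)^2+\tfrac12(bc-dm)u^2+\tfrac14dk\,u^4$$
satisfies
$$\dot{\mathcal E}=u^2\,(bc-dm+dk\,u^2)\,(m-d-ku^2).$$

A nonzero orbit with $|u|\le r$ for all time would be bounded. By LaSalle's principle it would tend to the origin, which is impossible because $\mathcal E$ does not decrease. So $|u|$ eventually exceeds $r$. By compactness, the additional time is bounded. We stop when $|u|=r$. The last assertion is Gronwall's inequality. ∎

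We take $A_0$ at least as large as the amplitude in Lemma 4.

## IV. NUMBER OF EQUATIONS

### A. Two stimuli with the same reduced state

Let $\Sigma$ be the simplex of probability vectors $p=(p_1,\dots,p_{D+2})$. The topological Radon theorem [15] states that every continuous map $\Sigma\to\mathbb R^D$ takes the same value at two points with disjoint supports.

Take distinct sites $Y_1,\dots,Y_{D+2},Y_+,Y_-$. A *preparation with failure probability $\pi_0$* is a continuous family of stimuli $I_p$, $p\in\Sigma$, on a common interval $[0,t_0]$. Under each $I_p$, with probability at least $1-\pi_0$, the neuron must end with $|X|\le1$ and with $Y$ within $h/2$ of a site $Y_i$ for which $p_i>0$.

Consider a preparation and a closed theory with $D$ variables. There are $p$ and $p'$ with disjoint supports for which the theory has the same state at $t_0$. We continue both stimuli in the same way:

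1. Move $Y_i\to Y_+$ for each $i$ in the support of $p$.
2. Move $Y_i\to Y_-$ for each $i$ in the support of $p'$.
3. Apply the readout.

The two predictions coincide. In both applications below, the errors entering Lemma 4 are $o(\delta^{C_1})$. The true voltages are then $x_c+r+o(1)$ in one case and $x_c-r+o(1)$ in the other, except with probability $\pi_0+o(1)$. Since second moments are bounded,

$$\text{error}\ \ge\ r-C\sqrt{\pi_0}-o(1). \tag{14}$$

We fix $r\in(\varepsilon,r_*)$. It remains to construct short preparations with small $\pi_0$.

### B. Breakdown of every fixed number of equations

The following lemma is proved in Appendix B.

**Lemma 5.** Let $A\ge A_0$ and $0<\Lambda'<\Lambda$. There is a stimulus, of some duration $T_1$, whose noise-free flow map fixes $z_0$ and has there a diagonalizable derivative with positive eigenvalues. The larger eigenvalue is $e^{\lambda T_1}$ with $\lambda>\Lambda'$.

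*Proof of Theorem 1(b).* Fix $D$, and fix $\pi_0$ so small that Eq. (14) exceeds $\varepsilon$. Below we choose $c_1$, $h$, $\delta$ and $\beta$ small, in this order. We put $\epsilon=\delta^{C_1+1}$. This bounds Eq. (11) when $n$ is large and $\beta$ is small.

**Amplification of the noise.** Apply Lemma 5 with $\Lambda'=\Lambda/(1+\eta)$. Steer $\bar z$ from $0$ to $z_0$, and repeat the stimulus of the lemma many times. Then rotate about $z_0$, so that $Y$ becomes proportional to the coordinate of the leading eigenvalue.

Lemma 1 applies with the exponent $\lambda$, uniformly in the number of repetitions. Choose this number so that $\ell\in[c_1\delta e^{-\lambda T_1},c_1\delta]$ at the end. The elapsed time is $\lambda^{-1}\ln(1/\beta)+O(1)$, and $\zeta=\xi/\delta+O(\delta)$ in $L^2$.

The noise of the first time unit gives $\xi$ a nondegenerate covariance. Indeed, a solution of the adjoint equation whose $x$ component vanishes identically is zero. The $y$ component of the final $\xi$ therefore has variance at least a constant times $\ell^2$.

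Choose $c_1$ so that $|X|,|Y|<1$ except with probability $\pi_0/3$. Then choose $h$ so that, for any $D+2$ prescribed numbers, $Y$ is within $2h$ of one of them with probability at most $\pi_0/3$. Both statements hold for all small $\delta$.

**Sorting.** Take sites $Y_1,\dots,Y_{D+2}$ in $[2,3]$ and $Y_\pm=\pm1$, decreasing $h$ if necessary. Put
$$\alpha_i=-1+2(p_1+\dots+p_i).$$
For $i=1,\dots,D+2$ in turn, apply a conditional reset with target $Y_i$ and the single test $-Y$. Add to this test a kick with $h'=1$ and $\alpha=\alpha_i$.

The test then asks whether $Y<\alpha_i$. A neuron that has already been reset answers no. Outside the exceptional events, a neuron with $\alpha_{i-1}<Y<\alpha_i$ ends within $O(\delta)$ of $Y_i$, and this can happen only if $p_i>0$. We have obtained a preparation.

The moves of Sec. IV A leave errors $O(K^2\epsilon)=o(\delta^{C_1})$, so Eq. (14) applies. The sorting, the moves and the readout take a time independent of $\beta$. The total duration is thus less than $(1+\eta)T_\beta$ for small $\beta$. ∎

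### C. Lower bound in Theorem 2

A long program needs error correction and a fresh random choice at each step. Let $P_{t',t}$ denote the transition operator of Eq. (1). We use the following estimate, proved in Appendix C.

**Lemma 6.** If $\phi$ is measurable and $|\phi|\le\langle z\rangle^q$, then for every $j$ and every stimulus,

$$|\nabla^jP_{t,t+1}\phi(z)|\le C_{j,q}\,\beta^{-j}\langle z\rangle^{q+2j}. \tag{15}$$

Fix a small $\eta\le1/200$. Choose a polynomial $R$ with $R(Y)=\pm1+O(|Y\mp1|^{1/\eta})$ near $Y=\pm1$. Let $n_0\ge3$ bound its degree, and put
$$\delta=\beta^{\eta/(n_0+2)},\qquad\epsilon=\beta^{1-\eta},\qquad\epsilon_1=\beta^{1-96\eta}.$$
If $n$ is large, each gate has error at most $\epsilon$ and duration at most $\beta^{-\eta}$.

**Sites.** Put $\kappa=2^{1+\eta}$ and $2g=1-1/(\kappa-1)>0$. The sites are the numbers

$$\sum_{i=0}^{L-1}\sigma_i\kappa^{-i},\qquad\sigma_i=\pm1. \tag{16}$$

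Every nonempty sum of this form has sign $\sigma_0$ and modulus in $[2g,2]$. The sites are therefore at least $16h$ apart, where $h=\frac12g\kappa^{-L}$. Take the largest $L$ for which $h\ge\beta^{1-97\eta}$. Then $\epsilon_1\ll h$, and the number of sites satisfies $2^L\ge\beta^{-1+99\eta}$.

**Reading a sign.** Suppose that $g\le|Y|\le3$ and $|X|\le3$, and put $j_0=\lceil\eta\ln(1/\beta)\rceil$. Apply $j_0$ gates $(Y-Y^3)\partial_Y$, one gate $\pm R(Y)\partial_X$, and $j_0$ gates $-(Y-Y^3)\partial_Y$.

In the ideal composition, the first group brings $Y$ within $C\beta^{2\eta}$ of its sign, and the last group restores $Y$. The ideal result is thus $(X\pm\operatorname{sgn}Y+O(\beta^2),\,Y)$. Since $|1-3Y^2|\le47$ for $|Y|\le4$, the gate errors contribute at most $C\epsilon e^{94j_0}$. We have therefore realized $X\mapsto X\pm\operatorname{sgn}Y$ with error at most $\epsilon_1$. The same holds with $X$ and $Y$ exchanged.

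**Error correction.** Start with $X=O(\epsilon)$ and with $Y$ within $h$ of a site. Repeat $L$ times the sequence

$$X\mapsto X/\kappa,\qquad X\mapsto X+\operatorname{sgn}Y,\qquad Y\mapsto Y-\operatorname{sgn}X,\qquad Y\mapsto\kappa Y. \tag{17}$$

Each round removes the leading digit of $Y$ and makes it the leading digit of $X$. After $j\le L$ rounds, the error in $Y$ is at most $\kappa^j(h+C\epsilon_1)\le g$, and the error in $X$ is at most $C\epsilon_1$. All signs are thus read correctly.

At the end $X$ holds the reversed word, with error $O(\epsilon_1)$. Erase $Y$ by $K$ gates $-Y\partial_Y$. Repeat the procedure with $X$ and $Y$ exchanged, and erase $X$. The memory is now within $O(\epsilon_1)$ of its original site. The whole correction uses $O(\ln^2(1/\beta))$ gates. We apply it after every move, including those of Sec. IV A.

**Random choice.** Add to a move a third test $\varphi_3=0$, with a kick of parameters $h'=h$ and $\alpha$. If $\alpha=1$ the move is executed, and if $\alpha=-1$ it is not. For intermediate $\alpha$ we must show that the neuron takes one of these two courses with high probability, uniformly in $\alpha$.

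Let $\mathcal Q=[-\frac1{20},\frac1{20}]\times[-3,3]$. Start a neuron at $\zeta\in\mathcal Q$ at the end of the kicked gate. Let $\pi(\zeta)$ be the probability that it lies in $\mathcal Q$ at the end of each of the next $K$ gates.

On $\Omega$, each of these gates is injective and has Jacobian determinant at least $2$ on $\mathcal Q$. The surviving initial points therefore occupy an area at most $2^{-K}|\mathcal Q|$. By Fubini's theorem, $\int_{\mathcal Q}\pi\le C\beta^{10}$. By Lemma 6 and the Markov property, $\pi$ has Lipschitz constant at most $C/\beta$. Hence
$$\sup_{\mathcal Q}\pi\le C\Big(\beta^{-2}\int_{\mathcal Q}\pi\Big)^{1/3}\le\beta^2.$$

Once $|X|>1/20$, the remaining bistable gates bring $X$ within $O(\epsilon)$ of $\pm1$. The kick disturbs $Y$ by only $O(\delta h^2)\ll h$. Except with probability $\beta^2$, the move is therefore either executed or omitted.

**Preparation.** Let $D+5\le2^L$. Choose distinct sites $Y_0,Y_1,\dots,Y_{D+2},Y_\pm$, where $Y_+$ and $Y_-$ have opposite signs. Steer $\bar z$ to $z_0$ and translate $Y$ to $Y_0$. For $i=1,\dots,D+2$, apply the random move $Y_0\to Y_i$ with
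$$\alpha_i=2p_i/\max_jp_j-1.$$
No neuron is moved when $p_i=0$. At least one $\alpha_i$ equals $1$, so no neuron remains at $Y_0$. This is a preparation with $\pi_0=O(\beta)$.

For small $\eta$ we have $\epsilon_1=o(\delta^{C_1})$, and Eq. (14) applies. The total duration is at most $CD\beta^{-\eta}\ln^2(1/\beta)$. Every theory with $D\le\beta^{-\min(s,1)+100\eta}$ therefore has error greater than $\varepsilon$ on $[0,\beta^{-s}]$, for small $\beta$. Since $\eta$ is arbitrarily small, the lower bound follows. ∎

### D. Upper bound in Theorem 2

Fix $\eta>0$ and an integer $n>1+s/\eta$. Divide $[0,T]$, where $T=\beta^{-s}$, into steps of length $\tau=\beta^\eta$. For a suitable $q$, the functions $\phi(z)=E[x(t)\mid z(t')=z]$ satisfy

$$|\nabla^j\phi|\le C\beta^{-j}\langle z\rangle^q\qquad(j\le2n). \tag{18}$$

This follows from Lemma 6 if $t-t'\ge1$, and from the variational equations otherwise.

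The *record* of a step is the list of iterated integrals of the pair $(1,I)$ over the step, up to a fixed order $n'$. It consists of a bounded number of quantities, which solve linear DEs driven by $I$.

Iterating Dynkin's formula expresses the expectation of a polynomial at the end of a step as a linear function of the record. The remainder is $O(\tau^{n'+1}\langle z\rangle^C)$, where $z$ is the initial point. We choose $n'$ so that $\tau^{n'}\le(\beta^2\tau)^{2n}$.

Let $I$ and $I'$ have the same record on a step, or on an initial part of it. We claim that their transition operators satisfy

$$|P^I\phi-P^{I'}\phi|\le C\tau^n\langle z\rangle^{C} \tag{19}$$

for every $\phi$ obeying Eq. (18).

To see this, let $z'$ be the endpoint of the step, and $\bar z'$ the noise-free endpoint under $I$. Equation (5) and Itô's formula give $E^I|z'-\bar z'|^{4n}\le C(\beta^2\tau)^{2n}$. This is a polynomial moment, so the same bound holds under $I'$, with a factor $\langle z\rangle^C$. Expand $\phi$ at $\bar z'$ to degree $2n-1$. The two expectations of the Taylor polynomial differ by at most $C\beta^{-2n}\tau^{n'}\langle z\rangle^C$. By the Cauchy–Schwarz inequality, each remainder contributes at most $C\tau^n\langle z\rangle^C$. This proves Eq. (19).

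**Recording the input.** Let the variables be the records of all steps so far. Predict the mean voltage produced by any one stimulus having these records. Replacing one stimulus by the other, step by step, shows that the error is at most $CT\tau^{n-1}$, which tends to zero. The number of variables is $O(\beta^{-s-\eta})$.

**Recording the distribution.** Let $\mathcal P$ be the set of probability laws with $E\langle z\rangle^Q\le C_Q$, where $Q$ and $C_Q$ are large. This set is convex, contains the initial law, and is invariant by Eq. (5).

Take a continuous partition of unity $\chi_i$ of mesh $\beta\tau$ on the disk $|z|\le1/\tau$. The *local moments* of a law $\nu$ are the integrals of $\chi_ix^jy^{j'}$ with $j+j'<2n$. There are $O(\beta^{-2}\tau^{-4})$ of them. If $\nu,\nu'\in\mathcal P$ have the same local moments, a Taylor expansion on each cell and the tail bound give

$$|\nu(\phi)-\nu'(\phi)|\le C\tau^n. \tag{20}$$

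Equations (19) and (20) remain valid if the data agree only to within a sufficiently small tolerance, which may depend on $\beta$.

The variables of the theory are a vector of local moments and the record of the current step. Their possible values at the end of a step form a bounded set. Cover this set by finitely many balls of diameter less than the tolerance. For each ball choose a representative law $\nu_l\in\mathcal P$ and stimulus $I_l$, and take a subordinate continuous partition of unity $\omega_l$. At the end of the step, replace the local moments by those of
$$\hat\nu=\sum_l\omega_l\,\nu_lP^{I_l}\in\mathcal P,$$
and restart the record. This update is continuous, so the theory is closed.

Fix $I$ and $t$. Let $\hat\nu_j$ be the law constructed at time $j\tau$, and put $\phi_j(z)=E[x(t)\mid z(j\tau)=z]$. Equations (19) and (20) give
$$|\hat\nu_{j+1}(\phi_{j+1})-\hat\nu_j(\phi_j)|\le C\tau^n.$$
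In the last, incomplete step, predict with any law in $\mathcal P$ and any stimulus that match the variables. The total error is again $O(T\tau^{n-1})$, and the number of variables is $O(\beta^{-2-4\eta})$. Since $\eta$ is arbitrary, Theorem 2 is proved. ∎

## V. CONCLUSION AND DISCUSSION

For uncoupled FN ensembles satisfying Eq. (2), with weak noise and arbitrary inputs of amplitude at most $A$, where $A\ge A_0$, we have shown the following.

(i) DMF theory is accurate, uniformly over inputs, until $(1-\eta)T_\beta$.

(ii) Every closed theory of fixed size fails by $(1+\eta)T_\beta$. Higher moments or other variables can improve the accuracy before $T_\beta$, but they cannot postpone the breakdown to leading order.

(iii) For durations $T=\beta^{-s}$ with $0<s\le1$, the required number of variables is $T^{1+o(1)}$.

The mechanism is that an input can amplify weak noise until the ensemble splits into groups. Weaker noise allows more groups to be kept apart. A later input can select any collection of them, so a theory has to remember which ones are occupied.

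The lower bounds are worst-case and asymptotic. They do not conflict with the success of DMF theory for a single spike [1], and they make no statement about typical random inputs. They show that weak noise alone cannot justify a low-dimensional theory: the inputs or the observation time must also be restricted. We have not treated a fixed nonzero coupling, and we have not determined the exponent in Eq. (8) for $s>1$.

## APPENDIX A: PROOF OF LEMMA 2

**The Lie algebra.** Let $\mathcal V_j$ be the space of homogeneous polynomial vector fields of degree $j$. For $j\ge2$ it is the sum of two nonisomorphic irreducible $\mathfrak{sl}_2$-modules, the divergence-free fields and the radial fields. A field of neither kind thus generates $\mathcal V_j$ as a module. Both $x^2\partial_x$ and
$$[x^2\partial_x,\ y^{j-1}\partial_x]=-2xy^{j-1}\partial_x$$
are of neither kind. In particular,

$$\operatorname{span}[\mathcal V_2,\mathcal V_{j-1}]=\mathcal V_j\qquad(j\ge3). \tag{A1}$$

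The Lie algebra generated by $f$ and $\partial_x$ contains $F'\partial_x+b\,\partial_y$ and $F''\partial_x$, and hence $x\partial_x$. It therefore contains the eigencomponents of its elements under $\operatorname{ad}(x\partial_x)$. From $F'\partial_x+b\,\partial_y$ we get $x^2\partial_x$ and $\partial_y$. From $f$ we then get $y\partial_x$ and $x\partial_y$. So the algebra contains all affine fields and $\mathcal V_2$. By Eq. (A1), it contains all polynomial fields.

**An open set of jets.** Flow maps act by composition on the manifold of $n$-jets at $z_0$ of orientation-preserving local diffeomorphisms. The lifts of polynomial fields span every tangent space of this manifold. Krener's theorem [23] states that, when the Lie algebra of a control system spans every tangent space, the set reachable within any positive time has nonempty interior.

Choose an interior jet whose constant term is near $z_0$. Append a fixed input that returns this point to $z_0$ in unit time. We obtain an open set $\mathcal O$ of jets, reachable in times in $[1,2]$, which contains a jet fixing $z_0$.

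Move the origin to $z_0$. Let $\mathcal G_n$ be the group of jets fixing it, and $\mathcal S_n\subset\mathcal G_n$ the semigroup of those that are reachable. Then $\mathcal S_n$ has nonempty interior. We show by induction that $\mathcal S_n=\mathcal G_n$.

We use the following fact. An additive semigroup in a finite-dimensional space is the whole space if it has nonempty interior and lies in no closed half-space bounded by a hyperplane through zero. Indeed, finitely many of its elements span the space with nonnegative coefficients. Rounding the coefficients shows that every point is within a bounded distance of the semigroup. Multiples of an interior ball are arbitrarily large balls, and adding one of them covers the space.

**Order one.** The semigroup $\mathcal S_1$ contains all rotations $e^{tDf(z_0)}$. For $U\in\mathcal S_1$, the matrix $(\det U)U^{-1}$ has the same singular values as $U$ in the associated inner product. It is thus obtained from $U$ by two rotations, and belongs to $\mathcal S_1$. Hence the scalar matrix $\det U$ also belongs to $\mathcal S_1$.

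Now $\ln\det U=\int[F'(x)-d]\,dt$ takes both signs, as we see by holding the neuron for a long time at $x=0$ or at $x=x_c$. By the fact above it takes every real value. So $\mathcal S_1$ contains all positive scalars and is closed under inversion. It is an open subgroup of the connected group $\mathcal G_1$, and hence equals it.

**Higher orders.** Assume $\mathcal S_{n-1}=\mathcal G_{n-1}$. It suffices to show that the additive semigroup
$$\mathcal K=\{V\in\mathcal V_n:\ \mathrm{id}+V\in\mathcal S_n\}$$
is all of $\mathcal V_n$. Compose an interior point of $\mathcal S_n$ with an element of $\mathcal S_n$ that inverts it to order $n-1$. This shows that $\mathcal K$ has nonempty interior.

For $n=2$, take $U\in\mathcal S_2$ with linear part $-1$. Then $U\circ(\mathrm{id}+V)\circ U=\mathrm{id}-V$ in $\mathcal G_2$. Thus $\mathcal K=-\mathcal K$, and $\mathcal K=\mathcal V_2$.

For $n\ge3$, take $V\in\mathcal V_2$ and $W\in\mathcal V_{n-1}$. Choose $U_1=\mathrm{id}+V+\cdots$ and $U_2=\mathrm{id}+W+\cdots$ in $\mathcal S_n$. Choose $U_1',U_2'\in\mathcal S_n$ that invert them to order $n-1$. The jets $\mathrm{id}+\mathcal V_n$ commute with all jets tangent to the identity. Therefore, as $j\to\infty$,
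$$U_1^j\,U_2^j\,U_1'^{\,j}\,U_2'^{\,j}=\mathrm{id}\pm j^2[V,W]+O(j)\ \in\ \mathrm{id}+\mathcal K .$$
The sign of $V$ is arbitrary. By Eq. (A1), $\mathcal K$ lies in no half-space, and the induction is complete.

Finally, take a jet in $\mathcal O\cap\mathcal G_n$ and an input realizing its inverse. Appending this input maps $\mathcal O$ onto a neighborhood of the identity jet. ∎

## APPENDIX B: PROOF OF LEMMA 5

We close up an orbit segment of nearly maximal growth. The point to check is that its start can be reached in bounded time.

Put $x_A=(A/k)^{1/3}$. Along noise-free orbits from the origin, $|y|\le(b/d)\sup|x|$. The equation for $x$ then gives $|x|\le(1+o(1))x_A$ as $A\to\infty$.

Put $\vartheta=(m-d)/(4m)$. Call a time $t$ *good* if $x(t)\in[0,1]$ and $x$ has spent at least time $\vartheta$ in $[0,1]$ during the preceding time unit. We have $y(t)=b\int_0^te^{-d(t-t')}x(t')\,dt'$. At a good time, and for large $A$, this gives
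$$|y(t)|\le(1-2c_2)\,b\,x_A/d,$$
where $c_2>0$ does not depend on $A$.

Such a state can be reached from the origin in bounded time. Move $x$ linearly, in time $1/x_A$, to a level $x'$ with $|x'|\le(1-c_2)x_A$. Hold it there for a time $T_0$ with $(1-c_2)(1-e^{-dT_0})>1-2c_2$. Then move it linearly to $x(t)$ in time $1/x_A$. By the intermediate value theorem, some $x'$ gives the required value of $y$. The input needed is at most $k(1-c_2)^3x_A^3+O(x_A^2)$, which is less than $A$. We take $A_0$ large enough for these estimates.

By Eq. (6), for every $T$ there is an orbit segment of length $T$ whose propagator has norm at least $\frac12e^{\Lambda T}$. Let $t_1$ be the time from its start to its first good time, or $t_1=T$ if there is none.

Since $F'<0$ outside $[0,1]$, tangent vectors grow only while $x\in[0,1]$, and then at rate at most $m$. Before the first good time, each unit interval contains at most time $\vartheta$ of this kind. The initial part of the segment thus has norm at most $Ce^{m\vartheta t_1}\le Ce^{\Lambda t_1/2}$. The remaining part has norm at least
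$$C^{-1}e^{\Lambda T-\Lambda t_1/2}\ \ge\ C^{-1}\max\{e^{\Lambda(T-t_1)},\,e^{\Lambda T/2}\}.$$
In particular, its length $T-t_1$ tends to infinity with $T$.

Join $z_0$ to the start of this remaining part through the origin. At its end, set $I=0$ until the orbit enters $\mathcal B_0$, and steer it to $z_0$. By the polar decomposition, a final rotation about $z_0$ makes the derivative positive and self-adjoint. These additions change the duration by a bounded amount and the norm by a bounded factor. The resulting exponent exceeds $\Lambda'$ for large $T$. ∎

## APPENDIX C: PROOF OF LEMMA 6

Take the time interval to be $[0,1]$. For $v\in\mathbb R^2$, choose a smooth path $(\theta_1,\theta_2)$, linear in $v$, which runs from $v$ to $0$ and satisfies $\dot\theta_2=b\,\theta_1-d\,\theta_2$.

Subtract this path from the solution started at $z+v$. The result starts at $z$ and has the same endpoint as that solution. It obeys Eq. (1) with the additional current
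$$\psi_v=F(x+\theta_1)-F(x)-c\,\theta_2-\dot\theta_1 .$$
Neither process explodes, so Girsanov's theorem gives
$$P_{0,1}\phi(z+v)=E_z\Big[\phi(z(1))\exp\Big(\frac1\beta\int_0^1\psi_v\,dB-\frac1{2\beta^2}\int_0^1\psi_v^2\,dt\Big)\Big].$$

The current $\psi_v$ is a polynomial in $v$ that vanishes at $v=0$, with coefficients $O(1+x^2)$. At $v=0$, the first derivative of the exponent is therefore $O(\beta^{-1}\langle z\rangle^2)$ in every $L^p$. Its higher derivatives are $O(\beta^{-2}\langle z\rangle^4)$. Changing the measure back gives locally uniform bounds for $v\ne0$, which justify differentiation under the expectation. Differentiating $j$ times and using Hölder's inequality yields Eq. (15). ∎

## References

[1] H. Hasegawa, Phys. Rev. E **67**, 041903 (2003); cond-mat/0206135.

[2] A. Omurtag, B. W. Knight, and L. Sirovich, J. Comput. Neurosci. **8**, 51 (2000).

[3] L. Colombani and P. Le Bris, arXiv:2206.13291.

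[4] M. Mattia and P. Del Giudice, Phys. Rev. E **66**, 051917 (2002).

[5] M. Augustin, J. Ladenbauer, F. Baumann, and K. Obermayer, PLoS Comput. Biol. **13**, e1005545 (2017).

[6] E. Montbrió, D. Pazó, and A. Roxin, Phys. Rev. X **5**, 021028 (2015).

[7] R. Rodriguez and H. C. Tuckwell, Phys. Rev. E **54**, 5585 (1996).

[8] S. Tanabe and K. Pakdaman, Phys. Rev. E **63**, 031911 (2001).

[9] D. Schnoerr, G. Sanguinetti, and R. Grima, J. Chem. Phys. **141**, 084103 (2014).

[10] Y. Bossard, L. Bekri, and A. Destexhe, arXiv:2608.00306.

[11] *Convergence analysis of a recursive polynomial chaos moment closure for stochastic differential equations on the torus*, arXiv:2612.30245.

[12] M. Hazewinkel, S. I. Marcus, and H. J. Sussmann, Syst. Control Lett. **3**, 331 (1983).

[13] M. Combescure and D. Robert, Asymptot. Anal. **14**, 377 (1997).

[14] R. A. DeVore, R. Howard, and C. Micchelli, Manuscripta Math. **63**, 469 (1989).

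[15] E. G. Bajmóczy and I. Bárány, Acta Math. Acad. Sci. Hungar. **34**, 347 (1979).

[16] A. Agrachev and A. Sarychev, SIAM J. Control Optim. **58**, 1579 (2020).

[17] J. D. Lawson, Proc. Edinburgh Math. Soc. **30**, 479 (1987).

[18] C. Moore, Phys. Rev. Lett. **64**, 2354 (1990).

[19] H. T. Siegelmann and E. D. Sontag, J. Comput. Syst. Sci. **50**, 132 (1995).

[20] M. Braverman, J. Schneider, and C. Rojas, Phys. Rev. Lett. **115**, 098701 (2015).

[21] M. Fliess, Bull. Soc. Math. France **109**, 3 (1981).

[22] C. Litterer and T. Lyons, Ann. Appl. Probab. **22**, 1301 (2012).

[23] A. J. Krener, SIAM J. Control **12**, 43 (1974).
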